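# Strict saddle points that attract direct search with an arbitrary finite polling set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search with a fixed polling set is only known to control curvature along its own directions. Gradient methods also lack a second-order mechanism, yet they avoid strict saddle points from almost every starting point. We show that direct search does not share this property, and that no choice of a finite polling set restores it.

Consider any finite positive spanning set of unit vectors in $\mathbb R^n$, $n\ge 11$, used with complete polling, any contraction factor, and no step expansion. For every bounded set of starting points, we construct a quadratic with a nondegenerate saddle point to which all the runs converge. The conclusion persists under $C^2$-small perturbations of the objective. It also holds with expansions if the polling set is symmetric, the contraction factor is $1/m$ for an integer $m$, and all step sizes are the initial one times powers of $m$. It extends to opportunistic cyclic polling, without expansions, for sets that generate a lattice. For coordinate search it holds for $n\ge6$ and for every fixed polling order. The saddles are very ill conditioned.

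## 1 Introduction

A directional direct-search method minimizes $f:\mathbb R^n\to\mathbb R$ by trying steps along a set of polling directions and shortening the step when none of them gives enough decrease. Its first-order theory rests on one geometric requirement, namely that the directions form a positive spanning set (PSS) [10, 15].

The second-order theory is less satisfactory. Abramson [1] proved nonnegativity of the limiting curvature along the polled directions. Gratton, Royer, and Vicente [8] established a general form of this *weak* second-order optimality. They also asked for a property of the directions that would do at second order what positive spanning does at first order. The full second-order results in [2, 3, 8] use either asymptotically dense directions or eigenvectors of an approximate Hessian.

The examples showing that a fixed polling set can fail [1, 3, 4] prescribe the starting point. The one discussed in [8] starts at the saddle itself. Such examples say little about typical runs, because gradient descent fails on them too. With suitable step sizes, gradient and coordinate descent converge to strict saddles only from a null set [11]. The same is true of finite-difference variants [6] and of a stabilized line-search method [14]. Escape from saddles by random search is studied in [12]. One could therefore hope that a sufficiently rich polling set, together with a random starting point, makes second-order mechanisms unnecessary.

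The goal of this paper is to rule this out. Under the assumptions of Theorem 2.1, every finite polling set has a nondegenerate saddle that attracts any prescribed bounded set of starting points, and it has one for an open set of objectives. For these methods, the weak optimality of [8] cannot be upgraded by making either the starting point or the objective generic.

The proof has three parts. A Sylvester–Gallai theorem of Hansen [9] and of Bonnice and Edelstein [5] provides a six-dimensional subspace containing only six polling lines. On this subspace we build a quadratic for which the discreteness of the steps stabilizes two directions of negative curvature. We then show that the remaining directions, however numerous, cannot disturb this mechanism. The second part is related in spirit to stick-slip motion in wiggly energies [13], although we use no result from that theory.

Section 2 states the algorithm and the main result, and Section 3 constructs the objective. Section 4 studies the moves inside the subspace, and Section 5 those outside it. Section 6 completes the proof, and Section 7 lists what remains open.

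## 2 Direct search with a fixed polling set

### 2.1 The framework

We consider the basic method of [8] with a constant polling set $D$, and we also allow $\gamma=1$.

**Algorithm 2.1 (Direct search)**

**Init.** *Choose $x_0\in\mathbb R^n$, $0<\alpha_0\le\alpha_{\max}<\infty$, $0<\theta<1\le\gamma$, and a function $\rho$. For $k=0,1,\dots$:*

1. *Call $d\in D$ successful if $f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k)$.*
2. *If there is a successful direction, select one by the polling rule, and set $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$.*
3. *Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.*

We treat three polling rules. *Complete* polling selects a direction giving the lowest value, with ties broken arbitrarily. *Fixed-order* polling selects the first successful direction of a given list. *Cyclic* polling goes through the list circularly, resumes after the last direction polled, and selects the first successful one.

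**Assumption 2.1** *The set $D$ is a finite PSS of nonzero vectors, and any two distinct collinear elements of $D$ are opposite.*

The second condition is automatic for unit vectors.

**Assumption 2.2** *Either $\gamma=1$, or else $D=-D$, $1/\theta$ is an integer, and $\gamma$ and $\alpha_{\max}/\alpha_0$ are integer powers of $1/\theta$.*

This includes $\theta=1/2$ and $\gamma=2$ for symmetric sets.

**Assumption 2.3** *There is $c_\rho$ such that $0\le\rho(\alpha)\le c_\rho\alpha^2$ on $(0,\alpha_{\max}]$.*

This covers simple decrease and the forcing functions of [8].

### 2.2 The main result

A *polling line* is a line spanned by an element of $D$.

**Definition 2.1** *An* elementary flat *of $D$ is a six-dimensional subspace that is spanned by six polling lines and contains no other polling line.*

**Lemma 2.1 ([5]; see [7, Corollary 1.1])** *Let $k\ge2$. If a finite family of lines through the origin spans a real vector space of dimension at least $2k-1$, then some $k$ of them span a $k$-dimensional subspace containing no other line of the family.*

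In particular, every finite PSS has an elementary flat when $n\ge11$.

**Theorem 2.1** *Let Assumptions 2.1–2.3 hold, together with one of the following.*

*(a) Polling is complete and $n\ge11$.*

*(b) Polling is cyclic, $n\ge11$, $\gamma=1$, and $D$ generates a lattice.*

*(c) Polling is in a fixed order, and the first six distinct lines of the list span an elementary flat.*

*Let $\Omega\subset\mathbb R^n$ be bounded. Then there are a quadratic $\bar f$, a closed ball $\mathcal B$, and $\delta>0$ with the following property. Every $f\in C^2(\mathbb R^n)$ with $\|f-\bar f\|_{C^2(\mathcal B)}\le\delta$ has a unique critical point $x_*$ in $\mathcal B$. The matrix $\nabla^2f(x_*)$ is nonsingular and has exactly two negative eigenvalues. For every $x_0\in\Omega$, Algorithm 2.1 converges to $x_*$.*

*In (a) and (b), the condition $n\ge11$ can be replaced by the existence of an elementary flat.*

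Only the restriction of $f$ to $\mathcal B$ matters. Thus $f$ can be taken bounded below, with Lipschitz gradient and Hessian, as assumed in [8]. A starting point drawn from any distribution on $\Omega$ leads to the saddle with probability one.

The lattice condition in (b) is the usual one in pattern search. Condition (c) holds for some ordering of every $D$ when $n\ge11$. It holds for every ordering of $[B\ {-B}]$, with $B$ a basis and $n\ge6$, and for every ordering of a minimal positive basis with $n\ge7$.

## 3 A quadratic saddle built on six polling lines

### 3.1 Coordinates

Let $L$ be an elementary flat, namely the one in the statement in case (c). We label its lines $p_2,q_2,p_1,q_1,p_0,q_0$ and call $(p_j,q_j)$ *pair $j$*. On each line we choose a *forward* direction belonging to $D$, as follows.

- In case (a), all choices are arbitrary.
- In case (c), the labels follow the order of first appearance in the list, and the forward direction of a line is the first one listed.
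- In case (b), we group the lines in pairs arbitrarily. Among the directions of pair $j$, we take two that lie on different lines and follow each other in the cyclic order. The earlier one is forward for $q_j$, and the later one for $p_j$.

We complete the forward directions to a basis using elements of $D$. After a linear change of variables, a point has coordinates $(p,q,z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{n-6}$, the flat is $L=\{z=0\}$, and each forward direction *decreases* its coordinate by one. Directions outside $L$ are called *transversal*. We fix $\tau\in\mathbb R^{n-6}$ such that $\tau^\top z(d)\ne0$ for every transversal $d$.

### 3.2 The objective

Put

$$m=1/\theta,\qquad X_*=\frac1{300m},\qquad \kappa=\frac{10^{-7}}m,\qquad \Lambda=\frac{40m}{(m-1)X_*}.$$

For $u=(u_0,u_1,u_2)$ and a constant $A>0$, define

$$Q(u)=\frac A2u_0^2-50\Lambda\left[(101u_2-u_1-100u_0)^2+(u_2-u_0)^2\right].$$

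We describe $u$ by the linear coordinates $(u_0,X,Y)$, where

$$X=\frac{100\Lambda}{\kappa}(101u_2-u_1-100u_0),\qquad Y=\Lambda(u_2-u_1).\tag{3.1}$$

The gradient $G=\nabla Q$ is

$$G_1=\kappa X,\qquad G_2=Y-101.01\,\kappa X,\qquad G_0=Au_0-G_1-G_2.$$

We work in the box

$$\mathcal K=\left\{\tfrac12\le u_0\le m+1,\quad \tfrac12X_*\le X\le202m,\quad \tfrac1{20}\le Y\le6m\right\},$$

on which $2Y/3\le G_2\le Y$.

Given positive constants $w_j,\kappa_1,\kappa_2$, set

$$a_0=\frac{w_0}{2A},\quad a_1=\frac{w_1\kappa_1}{\kappa},\quad a_2=w_2\kappa_2,\qquad \eta_j=\frac{2a_{j-1}}{\kappa_ja_j}\quad(j=1,2).$$

Let $\varepsilon>0$ be small, let $K,W\ge1$ and $\Theta\ge0$, and let $\ell$ be a linear form on $\mathbb R^3$. We introduce the linear forms

$$u_j=\varepsilon^2a_jq_j,\qquad \xi=z+\ell(u)\tau,\qquad \varphi_0=p_0/K-q_0,$$

$$\varphi_1=p_1-q_1-\varepsilon(q_1+\eta_1q_0),\qquad \varphi_2=p_2-q_2-\varepsilon(q_2+\eta_2q_1)+\Theta\,\tau^\top z,$$

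and the quadratic

$$f_\varepsilon=S+\varepsilon^{-2}Q(u),\qquad S=\frac W2\|\xi\|^2+\frac12\sum_{j=0}^2w_j\varphi_j^2.\tag{3.2}$$

The map $(p,q,z)\mapsto(\varphi,u,\xi)$ is invertible. Hence the Hessian of $f_\varepsilon$ is nonsingular, with exactly two negative eigenvalues.

The normalized slopes along the three valleys $\varphi_j=0$ are $F_j=a_jG_j/w_j$, that is,

$$F_0=\frac{u_0}2-\frac{G_1+G_2}{2A},\qquad F_1=\kappa_1X,\qquad F_2=\kappa_2G_2.$$

The following picture may help, although the proofs do not use it. Pair 0 is a motor, which runs down its valley until $u_0$ is about the step size. Pairs 1 and 2 are gears. Each is normally stuck, and it slips for a while whenever the preceding pair has shifted $\varphi_j$ into a window of width $F_j$. Thus pair $j$ advances at about $F_j$ times the speed of pair $j-1$, up to a constant factor. This one-way coupling, which a gradient flow does not have, keeps $X$ and $Y$ under control.

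**Choice of the constants.** Each constant is taken small or large enough in terms of those before it. We first choose small $\sigma$ and $\mu\le\sigma/2$, depending only on $m$. We then take an integer $K\ge3m/\mu$, which is a power of $m$ if $\gamma>1$. The remaining choices involve a margin $\nu$ and a bound $M$ supplied by Section 5.

- In cases (a) and (c), we set $W=w_2=1$ and $\ell=0$. We then choose $\kappa_1,\kappa_2,A,\nu,\Theta,M,w_1,w_0$, in this order, with $w_0\ll w_1\ll1$.
- In case (b), we set $\Theta=0$ and $w_0=w_1=w_2=1$. We then choose $M,\kappa_2,\kappa_1,A,\nu,\ell,W$, in this order.

In both cases we can arrange that on $\mathcal K$,

$$20\nu\le F_j\le\tfrac1{20},\quad \eta_j\le\tfrac1{10}\quad(j=1,2),\qquad |F_0-\tfrac12u_0|\le\tfrac1{80K},\quad F_0\le m.\tag{3.3}$$

The parameter $\varepsilon$ comes last. The symbols $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$ with all other constants fixed. They are uniform over all the runs and objectives considered.

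### 3.3 Stages and elementary moves

Let $\bar f(x)=\Gamma f_\varepsilon(x-\bar x)$ with $\Gamma=\max\{1,c_\rho\}\varepsilon^{-3}$. We take $\mathcal B$ centered at $\bar x$, large enough to contain every trial point issued from an iterate within $O(\varepsilon^{-2})$ of $\bar x$. For small $\delta$, the function $f$ has a unique critical point $x_*$ in $\mathcal B$. This point is close to $\bar x$ and has the Hessian signature claimed in Theorem 2.1.

*Stage $i$* starts when the step size first equals $\beta=\alpha_0\theta^i$. It ends with the first unsuccessful iteration of step size $\beta$. In this stage, we evaluate all the linear forms above at $y=(x-x_*)/\beta$, and we use

$$\tilde f(y)=\frac{f(x_*+\beta y)-f(x_*)}{\Gamma\beta^2}.$$

For small $\delta$, the Hessian of $\tilde f$ is within $\varepsilon^3$ of that of $f_\varepsilon$. A *move* of *length* $t$ is a step $y\mapsto y+td$. By Assumption 2.2, $t=1$ if $\gamma=1$, and $t\in\{1,m,m^2,\dots\}$ otherwise. Passing to the next stage multiplies $y$ by $m$.

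Suppose that $u\in\mathcal K$ and $\|\varphi\|,\|\xi\|\le M$. Then $\|y\|=O(\varepsilon^{-2})$, so $\nabla\tilde f=\nabla f_\varepsilon+O(\varepsilon)$, and this gradient is bounded. The curvature along every $d\in D$ is bounded below by a positive constant. Therefore only moves of bounded length can succeed, and for such lengths

$$\Delta\tilde f=\Delta S+\sum_jw_jF_j\,\Delta q_j+O(\varepsilon).\tag{3.4}$$

The forcing term is $O(\varepsilon^3)$. So, up to $O(\varepsilon)$, a move succeeds exactly when it decreases the right-hand side of (3.4).

With $K_0=K$ and $K_1=K_2=1$, the moves in $L$ act as follows, up to $O(\varepsilon)$. The "up" moves need not belong to $D$.

| Move | Change of $\varphi_j$ | Decrease of $\tilde f$ |
|---|---|---|
| $p_j$ down (forward) | $-t/K_j$ | $w_j(t/K_j)\,[\varphi_j-t/(2K_j)]$ |
| $p_j$ up | $+t/K_j$ | $w_j(t/K_j)\,[-\varphi_j-t/(2K_j)]$ |
| $q_j$ down (forward) | $+t$ | $w_jt\,[F_j-\varphi_j-t/2]$ |
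| $q_j$ up | $-t$ | $w_jt\,[\varphi_j-F_j-t/2]$ |

We call the bracket the *slack* of the move. In cases (a) and (c), heavier pairs have priority in the following sense.

> **(P)** If $i<j$, pair $i$ makes a move of length $t$ only when both forward moves of pair $j$ of that length have slack less than $\nu$. In particular, $|\varphi_j|\le t/2+\nu$ at that moment.

In case (c), this follows from the order of the list. In case (a), a move of pair $i$ gains at most $w_i$ times a constant depending on $M$, $K$, and $m$. This is less than $w_j\nu/2$ by the choice of $w_1$ and $w_0$.

At the end of a stage all unit moves fail. The forward ones give

$$F_j-\tfrac12-o(1)\le\varphi_j\le\tfrac1{2K_j}+o(1),\qquad\text{hence}\qquad|\varphi_j|\le1,\quad u_0\le1+\mu.\tag{3.5}$$

The other directions then give $\xi^\top z(d)\ge-C(1+\Theta^2)$ for all $d\in D$. Since $z(D)$ is a PSS, it follows that

$$\|\xi\|\le C'(1+\Theta^2),\tag{3.6}$$

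where $C$ and $C'$ depend only on $D$, $\tau$, and $m$.

We call a stage *admissible* if its first iterate satisfies

$$m(1-2\sigma)\le u_0\le m(1+\mu),\quad X_*\le X\le201m,\quad\tfrac1{10}\le Y\le5m,\quad\|\varphi\|,\|\xi\|\le R.\tag{3.7}$$

Choose $\bar x$ so that one point of $\Omega$ gives $\varphi=0$, $\xi=0$, $u_0=m$, and $X=Y=1$ in stage 0. Over $\Omega$, the vector $u$ then varies by $O(\varepsilon^2)$, while $\varphi$ and $\xi$ stay bounded. Hence stage 0 is admissible for every $x_0\in\Omega$, for some $R$ depending only on $D,\tau,m,\Omega,\alpha_0,\Theta$. We also take $R$ larger than $m$ times the bounds on $\|\varphi\|$ and $\|\xi\|$ given by (3.5) and (3.6).

## 4 The behavior of the method along the six lines

A *clean stretch* is a sequence of consecutive iterations of one stage, without transversal moves, along which $u\in\mathcal K$ and $\|\varphi\|,\|\xi\|\le M$. It is a *forward stretch* if, in addition, no $q_j$ increases and $q_0$ makes a move of length $t$ only when $u_0\ge(1-\mu)t$. In case (b), a *round* is a sequence of $|D|$ consecutive polls.

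**Lemma 4.1** *Deleting $O(1)$ moves from a clean stretch leaves $O(1)$ forward stretches.*

**Proof.** We first consider a pair $j\in\{1,2\}$. In cases (a) and (c), the slack of "$p_j$ down" exceeds that of "$q_j$ up" by $F_j$, and the former is preferred. So $q_j$ never increases.

In case (b), $\varphi_j$ drops by $1-o(1)$ in each round as long as it exceeds $3/4$, and afterwards it stays below $3/4$. From then on, $\varphi_j\le1/2+o(1)$ holds from each poll of "$p_j$ down" until the next poll of "$q_j$ down". By our labeling, "$q_j$ up" is polled between these two. It fails, because it needs $\varphi_j\ge1/2+F_j-o(1)$.

We now consider pair 0. With $t$ the current step size, put

$$b^-=-\frac{mt}K,\qquad b^+=\frac{u_0+t}2+\frac1{20K}.$$

An unsuccessful iteration inside a stage can only occur if $\gamma>1$, and then $D=-D$. It leaves $|\varphi_0|\le t/(2K)+o(1)$, so $\varphi_0\in[b^-,b^+]$ for the new step size $t/m$. A successful iteration does not reduce $t$.

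By the table and (3.3), a successful move that raises $\varphi_0$ starts and ends below $b^+$. While $\varphi_0>b^+$, each move of the pair therefore lowers $\varphi_0$ by at least $1/K$. After $O(1)$ such moves, $\varphi_0\le b^+$ holds for the rest of the stretch.

Once this is so, "$q_0$ up" can succeed only if $\varphi_0\ge t/2$, and it gains at most $w_0t/(16K)+o(1)$. At such a point "$p_0$ down" gains at least $w_0t/(4K)-o(1)$, so it is preferred in cases (a) and (c). In case (b), after each poll of "$p_0$ down" we have

$$\varphi_0\le\max\{b^+-1/K,\ 1/(2K)+o(1)\}$$

until the next poll of "$q_0$ down". Hence "$q_0$ up" fails. So $q_0$ increases only $O(1)$ times.

After that, the only move lowering $\varphi_0$ is "$p_0$ down". It starts from a positive value and ends above $b^-$. While $\varphi_0<b^-$, each move of the pair raises $\varphi_0$ by at least $1/K$. So after $O(1)$ more moves, $\varphi_0\ge b^-$ holds for the rest of the stretch. A successful "$q_0$ down" then requires $F_0\ge t/2-mt/K-o(1)$. By (3.3), this gives $u_0\ge(1-3m/K)t\ge(1-\mu)t$. □

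The next lemma describes the gears. We write $v_j$ for the total decrease of $q_j$ over a stretch.

**Lemma 4.2** *Let $j\in\{1,2\}$, and let $F^-$ and $F^+$ be the extreme values of $F_j$ on a forward stretch. Then*

$$v_j\le3F^+\eta_jv_{j-1}+O(1/\varepsilon).\tag{4.1}$$

*If all moves of $q_{j-1}$, $p_j$, and $q_j$ in the stretch have unit length, then also*

$$v_j\ge\tfrac12F^-\eta_jv_{j-1}-O(1/\varepsilon).\tag{4.2}$$

**Proof.** All lengths are integers. Modulo 1, the *phase* $\varphi_j$ therefore advances monotonically, in increments of size $O(\varepsilon)$, by the total amount

$$\omega=\varepsilon v_j+\varepsilon\eta_jv_{j-1}.$$

Consider one passage of the phase through an arc on which $\varphi_j\bmod\frac12\in[F^++\nu,\frac12-\nu]$. There, a successful move of pair $j$ of length $t$ either starts from $\varphi_j\ge t/2+\nu$ and lowers $\varphi_j$, or starts from $\varphi_j\le-t/2-\nu$ and raises it. In both cases $|\varphi_j|$ decreases by at least $\nu$. During the passage, the moves of $q_{j-1}$ change $\varphi_j$ by less than $1/2$ in total. Hence pair $j$ makes $O(1)$ moves.

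The rest of the circle consists of two arcs, each of length $F^++2\nu\le1.1F^+$. So $\varepsilon v_j$ grows by at most $2.3F^+$ per turn of the phase, and $\varepsilon v_j\le2.3F^+(\omega+1)$. Since $F^+\le1/20$, this gives (4.1).

For (4.2), consider one passage through the arc on which

$$\varphi_j\in k+\left[\tfrac12+\nu,\ \tfrac12+F^--\nu\right]\quad\text{for an integer }k.$$

The unit move "$p_j$ down" has slack at least $\nu$ if $k\ge0$, and "$q_j$ down" has slack at least $\nu$ if $k\le-1$. In cases (a) and (c), property (P) prevents $q_{j-1}$ from moving. In case (b), pair $j$ moves between any two moves of $q_{j-1}$.

The move "$p_j$ up" needs $k\le-2$, and "$p_j$ down" needs $k\ge0$. So "$p_j$ up" occurs $O(1)$ times. Since $k$ is bounded, pair $j$ makes at most $2v_j+O(1)$ moves in the passage, where $v_j$ now refers to that passage. Hence $v_{j-1}\le2v_j+O(1)$.

The arc has length at least $0.9F^-$, and $\eta_j\le1/10$. It follows that $1.2\,\varepsilon v_j\ge0.9F^--O(\varepsilon)$ on the passage. So $\varepsilon v_j$ grows by at least $F^-/2$ per turn. Over the whole stretch, $\varepsilon v_j\ge\frac12F^-(\omega-2)$, which gives (4.2). □

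**Lemma 4.3** *Every forward stretch consists of an initial part and a regular part, either of which may be empty. In the initial part, $q_0$ moves only while $u_0\ge(1-\mu)m$. In the regular part, all moves of $q_0$ and of pairs 1 and 2 have unit length. If $\gamma=1$, the initial part is empty.*

**Proof.** Suppose that $\gamma>1$, so that (P) holds. Let the regular part start at the first move of $q_0$ made with $u_0<(1-\mu)m$. This move and all later moves of $q_0$ have unit length. By (P), $|\varphi_1|,|\varphi_2|\le1/2+\nu$ at that moment.

The bounds $|\varphi_j|\le3/4$, $j=1,2$, then persist. Indeed, they exclude moves of pair $j$ of length at least 2, and they are preserved by the unit moves of that pair. By (P), they are also preserved by the unit moves of $q_{j-1}$. □

## 5 Controlling the remaining directions

Transversal moves cannot simply be forbidden, since $z$ has to converge too. The danger is that several of them form a cycle whose net effect is a step along a valley, bypassing the gears. Such cycles can be available for special values of $z$, and over infinitely many stages these values cannot be excluded. The next result shows that they do no harm.

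By the *oscillation* of a sequence of consecutive iterations, we mean the largest variation of $u_0$, $X$, or $Y$ along it.

**Proposition 5.1** *Consider an admissible stage, up to the first time $u$ leaves $\mathcal K$. Then $\|\varphi\|,\|\xi\|\le M$, and there are finitely many iterations. They split into $O(1)$ clean stretches and $O(1)$ other segments. The oscillations of the other segments add up to at most $\sigma/2$, and to $o(1)$ in cases (a) and (c).*

In both proofs, we argue up to the first time that $\|\varphi\|$ or $\|\xi\|$ exceeds $M$. We derive a bound that does not depend on $M$, and take $M$ larger than that bound.

### 5.1 Complete and fixed-order polling

Here $\xi=z$. The term $\Theta\tau^\top z$ in $\varphi_2$ makes every transversal move waste energy.

**Proof of Proposition 5.1 in cases (a) and (c).** Put $E=(\|z\|^2+\varphi_2^2)/2$. By (3.4), once $w_1$ and $w_0$ are small in terms of $M$, every successful move satisfies

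$$|\Delta\tilde f-\Delta E|\le C_1t^2,$$

where $C_1$ depends only on $D$. Let $M_0=\max\{m,8,4C_1\}$. We call an iteration *calm* if $|\varphi_2|\le M_0t$.

At an iteration that is not calm, a forward move of pair 2 gains at least $t|\varphi_2|/2$. The selected move gains at least this amount as well. In case (a) it is the best move, and in case (c) it is a move of pair 2 reducing $|\varphi_2|$ by $t+o(1)$. Therefore

$$-\Delta E\ge\tfrac14t|\varphi_2|\ge t^2+\tfrac18t|\varphi_2|.\tag{5.1}$$

A calm iteration without a transversal move is followed by a calm one. For moves of pair 2, this follows from the table. For moves of the other pairs, it follows from (P). After an unsuccessful iteration, it follows from $|\varphi_2|\le t/2+o(1)$ and $M_0\ge m$.

Now suppose that a transversal move of length $t$ is made at a calm iteration. Before the move, $E\le\|z\|^2/2+M_0^2t^2/2$, and the move raises $E$ by at most $C_1t^2$. After it, $|\varphi_2|\ge c\Theta t$ for large $\Theta$, where $c>0$ depends only on $D$ and $\tau$. The next step size lies in $[t,\gamma t]$. Choose $\Theta$ so that

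$$c\Theta>\gamma M_0,\qquad c\Theta/8\ge C_1+M_0^2+1.$$

The next iteration is then not calm, and the last term of (5.1) is at least $c\Theta t^2/8$ there. Sum (5.1) from that iteration up to any later time, no later than the next calm iteration. We find that $\|z\|^2/2$ has dropped by at least the sum of the squared lengths of all moves made, including the transversal move we started from.

Inequality (5.1) also applies to any iterations preceding the first calm one. Consequently, the squared lengths of all transversal moves of the stage add up to at most $R^2$. So there are at most $R^2$ such moves, and $z$ is bounded in terms of $R$ and $D$.

It remains to bound $\varphi$ between transversal moves. For a move of pair $j$, let $\hat t$ denote $t/K_j$ if the move is in $p_j$, and $t$ if it is in $q_j$. By the table, success requires $|\varphi_j|\ge\hat t/2-m-o(1)$. After the move, $|\varphi_j|$ is at most the larger of its old value and $\hat t/2+m+o(1)$.

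Take $T\ge1$ with $(m-1)T>4m+3$, and let $T$ be a power of $m$ if $\gamma>1$. The bound

$$\|\varphi\|_\infty\le T/2+m+1$$

forces $\hat t\le T$, since $\hat t$ is either at most 1 or a power of $m$. So the bound on $\varphi_j$ is preserved by the moves of pair $j$. By (P), it is also preserved by the moves of $q_{j-1}$.

Applying this at most $R^2+1$ times bounds $\varphi$ independently of $M$, $w_1$, and $w_0$. The segments that are not clean are the single transversal moves, each of oscillation $O(\varepsilon^2)$. Finally, within a clean stretch the iterates lie in a bounded part of a translated lattice, and each move strictly decreases $f$. So the stretch is finite. □

### 5.2 Cyclic polling

With cyclic polling, a whole transversal cycle can be executed before pair 2 is polled, so the previous argument fails. We use instead the term $\ell(u)\tau$, which moves $\xi$ quickly past its dangerous values.

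**Proof of Proposition 5.1 in case (b).** All moves have unit length, and all directions have rational coordinates. The form $\ell$ will have norm one.

*Step 1: bounding $\xi$.* By (3.4), there is a constant $C_M$, independent of $W$, such that an accepted move has $\Delta\|\xi\|^2\le C_M/W$, and any direction with $\Delta\|\xi\|^2<-C_M/W$ is accepted when polled. We take $W\ge2|D|C_M$.

Since $z(D)$ is a PSS, there is $R_1$ with the following property. If a round starts with $\|\xi\|\ge R_1$, some direction has $\Delta\|\xi\|^2\le-1$ throughout the round. Such a round decreases $\|\xi\|$. Hence $\xi$, and therefore $z$, are bounded independently of $M$ and $W$. As $z$ lies in a translated lattice, it belongs to a set $\mathcal Z$ of at most $N_z$ points, with $N_z$ independent of $M$ and $W$.

*Step 2: bounding $\varphi$.* There is $M_1$, depending only on $D$, $m$, and $K$, such that $S$ decreases by at least 1 in every round that starts with $\|\varphi\|\ge M_1$. Indeed, one forward direction of $L$ then gains a large amount. All other accepted moves decrease $\tilde f$, and the linear term in (3.4) is bounded.

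Consider consecutive rounds that all start with $\|\varphi\|\ge M_1$. If two of them, $k$ rounds apart, start with the same $z$, their values of $W\|\xi\|^2/2$ differ by $O(\varepsilon^2)k$. So $\|\varphi\|$ is smaller at the later one. Thus $\|\varphi\|$ reaches a new maximum at the start of a round only when $z$ takes a new value. This happens at most $N_z$ times, with a bounded increase each time. The resulting bound is independent of $\kappa_1,\kappa_2,A,\ell,W$, and it fixes $M$.

*Step 3: $u$ moves in a pointed cone.* Cut the moves into blocks of $\lfloor\varepsilon^{-1/2}\rfloor$ moves. Within a block, the reduced state

$$s=(z,\ p_0/K-q_0,\ p_1-q_1,\ p_2-q_2)$$

ranges over a subset of bounded diameter of a translated lattice. It takes at most $N_s$ values, where $N_s$ depends only on $D,K,M,N_z$.

Within the block, up to $o(1)$, the quantity $S$ is a function of $s$ alone, and $F=(F_0,F_1,F_2)$ is constant. Decompose the walk of $s$ into simple cycles and one simple path. The displacement $\Delta q$ of each cycle belongs to a finite set $\mathcal C$ determined by $D$ and $N_s$. Summing (3.4) over the cycle gives $F^\top\Delta q\le o(1)$.

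Choose $\kappa_2$, and then $\kappa_1$, so small that the following holds on $\mathcal K$. For every nonzero $\Delta q\in\mathcal C$, the number $F^\top\Delta q$ is bounded away from zero and has the sign of the first nonzero entry of $(\Delta q_0,\Delta q_2,\Delta q_1)$. Every cycle then has $\Delta q$ either zero or negative in this lexicographic order.

A finite set of lexicographically negative vectors lies in an open half-space. Hence, once $A$ is fixed, there are a unit form $\ell$ and $c>0$ such that $\ell(\Delta u)\le-c\|\Delta u\|$ for every cycle. The simple path contributes $O(\varepsilon^2)$ to $\Delta u$.

Among any $N_s+1$ consecutive distinct iterates of a block, two have the same reduced state. They differ by a nonzero $\Delta q\in\mathcal C$, so $\tilde f$ drops by a fixed positive amount between them. Since $\tilde f=O(\varepsilon^{-2})$, there are $O(\varepsilon^{-2})$ moves and $O(\varepsilon^{-3/2})$ blocks. Adding up over blocks, we obtain for every sequence of consecutive iterations

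$$c\|\Delta u\|\le-\ell(\Delta u)+O(\sqrt\varepsilon).\tag{5.2}$$

*Step 4: removing the dangerous values.* For $z\in\mathcal Z$ and a transversal $d$, the change $\Delta\|\xi\|^2$ equals, up to $O(\varepsilon^2)$,

$$h_{z,d}(\lambda)=2(z+\lambda\tau)^\top z(d)+\|z(d)\|^2\qquad\text{at }\lambda=\ell(u).$$

This affine function has nonzero slope. The conditions $|h_{z,d}|\le2C_M/W$ define at most $N_z|D|$ intervals, each of length proportional to $1/W$.

For each interval, remove the iterations between the first and the last visit of $\ell(u)$ to it. By (5.2), the removed segments have total oscillation at most $C/W+o(1)$, with $C$ independent of $W$. This is below $\sigma/4$ for large $W$.

In each of the $O(1)$ remaining segments, $\ell(u)$ stays in one component of the complement of the intervals, since it changes by $O(\varepsilon^2)$ per move. Fix $\bar\lambda$ in that component. An accepted transversal move has $h_{z,d}<0$ on the component, so it strictly decreases $\|z+\bar\lambda\tau\|^2$. There are therefore fewer than $N_z$ transversal moves in the segment. Removing them leaves $O(1)$ clean stretches. □

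## 6 Convergence to the saddle point

**Proof of Theorem 2.1.** We show that along an admissible stage $u$ stays in $\mathcal K$, and that the next stage is admissible. Consider the stage up to the first time $u$ leaves $\mathcal K$, and split it by Proposition 5.1 and Lemmas 4.1 and 4.3.

Let $s_j=\varepsilon^2a_jv_j$ be the decrease of $u_j$ over a part of a forward stretch. By the definition of $\eta_j$, inequality (4.1) reads

$$s_1\le6(\max X)s_0+O(\varepsilon),\qquad s_2\le6(\max G_2)s_1+O(\varepsilon).\tag{6.1}$$

On regular parts, (4.2) gives in addition

$$s_1\ge(\min X)s_0-O(\varepsilon),\qquad s_2\ge(\min G_2)s_1-O(\varepsilon).\tag{6.2}$$

Initial parts occur only if $\gamma>1$, hence only in cases (a) and (c). In these cases $u_0$ is nonincreasing up to a total of $o(1)$, and it starts at most at $m(1+\mu)$. The sum of $s_0$ over all initial parts is therefore at most $2\mu m+o(1)$. By (6.1), their total oscillation is at most $C\mu+o(1)$, with $C$ depending only on $m$. We choose $\mu$ so that $C\mu\le\sigma/4$.

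Cut the regular parts into *pieces* on which $s_0+s_1+s_2\in[\sqrt\varepsilon,2\sqrt\varepsilon]$, leaving $O(1)$ shorter remainders. Everything outside the pieces then has total oscillation at most $\sigma$.

On a piece, $X$ and $G_2$ vary by $O(\sqrt\varepsilon)$, and (6.1)–(6.2) show that each $s_j$ is of order $\sqrt\varepsilon$. With $X$ and $Y$ evaluated at the start of the piece, and using $2Y/3\le G_2\le Y$, we get

$$r_1:=\frac{s_1}{s_0}\in\left[\frac X2,7X\right],\qquad r_2:=\frac{s_2}{s_1}\in\left[\frac Y2,7Y\right].$$

By (3.1), the changes over the piece are

$$\Delta Y=\Lambda r_1(1-r_2)s_0,\qquad \Delta X=\frac{100\Lambda}\kappa\left[100+r_1(1-101r_2)\right]s_0.$$

Four implications follow on $\mathcal K$.

1. If $Y\le1/10$, then $r_2<1$, so $\Delta Y\ge0$.
2. If $Y\ge4$, then $r_2\ge2$ and $r_1\ge X_*/4$, so $\Delta Y\le-\Lambda X_*s_0/4$.
3. If $X\le X_*$, then $101r_1r_2\le101\cdot7X_*\cdot42m<100$, so $\Delta X\ge0$.
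4. If $X\ge200$, then $r_1\ge100$ and $r_2\ge1/40$, so $\Delta X\le-5000\Lambda s_0/\kappa$.

Together with (3.7), they give at all times

$$X_*-2\sigma\le X\le201m+2\sigma,\qquad\tfrac1{10}-2\sigma\le Y\le5m+2\sigma.$$

In forward stretches, $u_0$ never increases, and it decreases only from values at least $1-\mu$. Hence

$$1-2\sigma\le u_0\le m(1+\mu)+\sigma.$$

For small $\sigma$, these bounds keep $u$ away from the boundary of $\mathcal K$. So $u$ never leaves the box, and the stage is finite by Proposition 5.1.

At the end of the stage, $u_0\le1+\mu$ by (3.5). The sum of $s_0$ over the pieces is therefore at least

$$m(1-2\sigma)-(1+\mu)-\sigma\ge\frac{m-1}2.$$

If every piece started with $Y\ge4$, the second implication would lower $Y$ by at least $\Lambda X_*(m-1)/8=5m$. This contradicts $Y\ge1/20$. So some piece starts with $Y<4$, and from then on $Y\le4+2\sigma\le5$. In the same way, the fourth implication shows that the stage ends with $X\le201$.

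Thus the last iterate of the stage satisfies

$$1-2\sigma\le u_0\le1+\mu,\qquad X_*-2\sigma\le X\le201,\qquad\tfrac1{10}-2\sigma\le Y\le5,$$

as well as (3.5) and (3.6). Multiplying by $m>1$ gives (3.7), provided $\sigma$ is small enough that $m(X_*-2\sigma)\ge X_*$ and $m(\frac1{10}-2\sigma)\ge\frac1{10}$. The next stage is therefore admissible.

By induction, all stages are admissible and finite. Throughout stage $i$ we have $\|y\|=O(\varepsilon^{-2})$, uniformly in $i$. Hence $\|x_k-x_*\|\le C\alpha_0\theta^i$ in that stage, with $C$ independent of $i$, and $x_k\to x_*$. □

## 7 Concluding remarks

At the saddle of Theorem 2.1, the curvature is strictly positive along every polling direction. The limit thus satisfies the weak second-order condition of [8] with room to spare, although the Hessian has two negative eigenvalues. For the methods covered by the theorem, no property of a fixed finite polling set can guarantee more, even for almost every starting point and a generic objective.

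The construction depends on the polling set, the step parameters, and the starting region. Its constants are very large, so it does not indicate how often such saddles occur in applications.

Several cases remain open. For a general polling set, we have not treated every fixed order, but only orders that begin with an elementary flat. Random orders, polling sets that change between iterations, and step factors outside Assumption 2.2 are not covered either. Finally, we do not claim that the dimensions 6 and 11 are the smallest possible.
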